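# Compare First, Optimize Later

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Symmetric Phase Diagram for Three-Shot Search

**Abstract**

When should a searcher settle between two equally good positions? Cotton (2026) answered this for a landscape that is the exponential of a stationary, unit-variance Ornstein–Uhlenbeck path. Suppose two observations with correlation $\rho\in(0,1)$ share the log-value $b\ge 0$. Then some point between them strictly beats all outside and observed points exactly when $b$ lies in an explicit interval, and at or above its upper end the searcher should stay put. We give a short, self-contained proof. The value of any location is a completed square plus a bonus paid only between the observations. Subtracting the best alternative leaves a sign that can be read off directly, with no case distinction in $\rho$ and no auxiliary polynomial inequalities. The same identity shows that, for any two observed values, access to the interior adds at most $1/8$ to the log of expected payoff, and that this bound is attained.

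## 1 Introduction

Why is it ever best to commit between two known positions? A searcher has evaluated an incumbent strategy, has run one trial, and must now make her final choice. Her payoff is the exponential of a Gaussian variable, so she values variance as well as mean. When the two observations are equal, a point between them carries more variance than an outside point with the same mean. But the interior offers only a limited range of means, and a known value may be too good to leave.

Cotton (2026, Theorem 3) resolves this tradeoff for equal observations $b\ge0$ on the Ornstein–Uhlenbeck (OU) landscape. The interior wins on an interval $b_-(\rho)<b<(1+\rho)/(1-\rho)$, where $\rho$ is the correlation between the observations. His proof first finds the best interior point and then compares its value with the best alternative. Both values are defined piecewise, and their breakpoints change order as $\rho$ varies. Much of the proof goes to showing that the pieces leave no gap.

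We take the steps in the other order. We begin with the best alternative, which is simple, and ask whether any interior point beats it. If the alternative is an observed point, one factorization answers the question. If it is an outside point whose mean the interior can match, the matching point wins on variance. If the interior cannot match that mean, the midpoint is the only candidate. These three ranges of $b$ are adjacent by construction.

Sections 3–5 contain the whole proof and assume no result of Cotton's paper. The later sections are not needed for it. Section 6 recovers his other two theorems on equal observations and proves the $1/8$ bound. Section 7 treats his remaining theorem, on strong incumbents.

## 2 Related work

Callander (2011) studies trial and error on a Brownian landscape by a sequence of myopic agents. Urgun and Yariv (2025) and Wong (2025) study forward-looking searchers who explore such a landscape continuously. In the problem considered here the searcher may jump, the landscape mean-reverts, and only the last placement is paid. Choosing one measurement for the sake of a final recommendation is the knowledge-gradient problem of Frazier, Powell and Dayanik (2009).

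The closest work is Cotton (2026), which contains the only earlier proof we know. The model, the theorem and its thresholds are his. So are the coordinate $m$, the two parabolas in our Lemma 1, and the idea of matching interior and exterior means. We derive the parabolas again, from one formula that covers every location.

His argument splits at the threshold $b_{\rm p}=2\sqrt\rho/(1-\rho)$, where the interior optimum leaves the midpoint, and again at $b=1$. On the midpoint branch it meets a quadratic in $b$ and must show that the larger root does not cut the interval short. This calls for a further split at $\rho=3-2\sqrt2$ and three inequalities, each on its own range of $u=\sqrt\rho$:

$$
(1-u^2)^3\ge 8u^4,\qquad 2u^2(1+u)\ge(1-u)^3,\qquad \frac{2u}{1-u^2}\le\frac{1+u}{2(1-u)} .
$$

The proof below dispenses with the threshold $b_{\rm p}$, the off-centre optimum, the comparisons with the larger root, the split in $\rho$, and all three inequalities.

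What changes is the direction of the matching. Cotton matches each interior point to an exterior one, and notes that this does not settle the choice, because the exterior point need not be the best one. We start from the best exterior point and match it inward. Whenever that match exists, it does settle the choice.

## 3 The model: one placement after two observations

Let $X$ be the centered Gaussian process on $\mathbb R$ with covariance $e^{-\kappa|s-t|}$, where $\kappa>0$. The searcher has observed $X_0=b$ and $X_T=d$ for some $T>0$. We call $0$ and $T$ the *anchors* and write $\rho=e^{-\kappa T}\in(0,1)$. She picks a final location $t$ and receives $e^{X_t}$.

A location is *interior* if it lies in $(0,T)$ and *exterior* if it lies outside $[0,T]$. She may also choose an anchor. Finally, she may go to infinity, which yields an independent $N(0,1)$ log-value and counts as exterior.

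Let $x$ and $y$ be the correlations of $X_t$ with $X_0$ and $X_T$. By the Gaussian conditioning formula (Rasmussen and Williams 2006, §A.2), $X_t$ is conditionally normal with mean and variance

$$
\mu=\alpha b+\beta d,\qquad \nu=1-\frac{x^2+y^2-2\rho xy}{1-\rho^2},\qquad\text{where}\quad \alpha=\frac{x-\rho y}{1-\rho^2},\quad \beta=\frac{y-\rho x}{1-\rho^2}. \tag{1}
$$

The log of her expected payoff is therefore $L=\mu+\nu/2$. We call $L$ the *value* of the location. Two constants recur:

$$
C=\frac{1+\rho}{1-\rho}>1,\qquad m_0=\frac{2\sqrt\rho}{1+\rho}\in(0,1).
$$

## 4 A square and a bonus

Give each location the coordinate $m=\alpha+\beta=(x+y)/(1+\rho)$.

**Lemma 1 (Value of a location).** *The exterior points have coordinates filling $[0,1)$, and the anchors have $m=1$. For all of these, $\nu=1-m^2$. The interior points have coordinates filling $[m_0,1)$, with $m_0$ only at the midpoint, and for them $\nu=C(1-m^2)$. Hence, when $d=b$, we have $\mu=bm$ and*

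$$
2L=1+b^2-(m-b)^2+\begin{cases}(C-1)(1-m^2)&\text{at an interior point,}\\ 0&\text{elsewhere.}\end{cases} \tag{2}
$$

*Proof.* Substituting $x^2+y^2=(1+\rho)^2m^2-2xy$ in (1) gives, at every location,

$$
\nu=1-Cm^2+(C-1)\,\frac{xy}{\rho}.
$$

At an exterior point or an anchor, $\{x,y\}=\{\lambda,\rho\lambda\}$, where $\lambda\in[0,1]$ is the correlation with the nearer anchor. So $m=\lambda$ and $xy/\rho=m^2$, giving $\nu=1-m^2$.

At an interior point $xy=\rho$, giving $\nu=C(1-m^2)$. As $x$ runs over $(\rho,1)$, the sum $x+\rho/x$ runs over $[2\sqrt\rho,\,1+\rho)$ and is least only at $x=\sqrt\rho$.

Completing the square in $2L=2bm+\nu$ gives (2). □

The searcher thus wants $m$ close to $b$. She also collects a bonus for being inside, and that bonus is largest at the midpoint.

## 5 The phase diagram

**Theorem 1 (Symmetric phase diagram; Cotton 2026, Theorem 3).** *Let $0<\rho<1$ and $d=b\ge0$. There is a best interior point, strictly better than every exterior point and both anchors, if and only if*

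$$
b_-(\rho)<b<C,\qquad b_-(\rho)=\frac{\sqrt\rho\,\bigl(2-\sqrt{2(1-\rho)}\bigr)}{1+\rho}.
$$

*Here $b_-$ is the smaller root of $(1+\rho)b^2-4\sqrt\rho\,b+2\rho=0$. If $b\ge C$, the anchors are strictly better than every unvisited location.*

*Proof.* By (2), the best value $\zeta$ outside the interior is attained at $m=\min(b,1)$ and at no other coordinate. We determine when some interior point has $L>\zeta$. Whenever one does, a best interior point exists, because $L$ is continuous on $[0,T]$ and is at most $\zeta$ at both ends.

*Suppose $b\ge1$.* Then $\zeta=b$, and the anchors strictly beat every exterior point. At an interior point,

$$
2(L-\zeta)=(1-m)\bigl(C(1+m)-2b\bigr). \tag{3}
$$

If $b<C$, this is positive for $m$ near $1$. If $b\ge C$, it is negative for every $m<1$, which also proves the last assertion of the theorem.

*Suppose $0\le b<1$.* Then $2\zeta=1+b^2$, and at an interior point

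$$
2(L-\zeta)=(C-1)(1-m^2)-(m-b)^2. \tag{4}
$$

If $b\ge m_0$, the interior point with $m=b$ makes this positive. If $b<m_0$, then (4) decreases on $[m_0,1)$, so it is positive somewhere exactly when it is positive at $m_0$. That happens exactly when

$$
b>m_0-\sqrt{(C-1)(1-m_0^2)}=\frac{2\sqrt\rho-\sqrt{2\rho(1-\rho)}}{1+\rho}=b_- .
$$

The interior therefore wins precisely on $(b_-,m_0)\cup[m_0,1)\cup[1,C)=(b_-,C)$.

Finally, the two numbers $\bigl(2\sqrt\rho\pm\sqrt{2\rho(1-\rho)}\bigr)/(1+\rho)$ have sum $4\sqrt\rho/(1+\rho)$ and product $2\rho/(1+\rho)$. They are thus the roots of the stated quadratic. □

**Why no inequality in $\rho$ appears.** Apart from evaluating $b_-$, the proof uses only (2), the ranges of $m$, and the ordering $0<m_0<1<C$. No relation between $C$ and $m_0$ enters. The absence of a gap holds for any two parabolas of this form, so it needs no check that is special to the OU constants.

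## 6 Three consequences

The first two consequences are Cotton's Theorems 1 and 2. They follow from Lemma 1, essentially as they follow from his parabola, and neither was used above.

**Corollary 1 (Variance ratio).** *Let $d=b$. An interior point with correlations $x,y$ has the same conditional mean as the exterior point at correlation $\tanh(\operatorname{artanh}x+\operatorname{artanh}y)$ with its nearer anchor, and $C$ times that point's conditional variance. Its expected payoff is at least as large under every convex payoff with finite expectation, and strictly larger under the exponential.*

*Proof.* Inside, $m=(x+y)/(1+xy)$, which is the stated hyperbolic tangent. By Lemma 1 the exterior point with this coordinate has the same mean and $1/C$ times the variance. Adding independent centered Gaussian noise to the exterior value produces the interior law, so Jensen's inequality gives the payoff comparisons. □

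**Corollary 2 (Location of the interior optimum).** *Let $d=b$. The midpoint is the best interior point if and only if $b\le Cm_0=b_{\rm p}$. If $b_{\rm p}<b<C$, the best interior points are the two solutions of $x+\rho/x=(1-\rho)b$, and their value is $C/2+b^2/(2C)$. If $b\ge C$, the interior supremum is $b$ and is not attained.*

*Proof.* Inside, $2L=C+b^2/C-C(m-b/C)^2$. Take the $m\in[m_0,1)$ nearest to $b/C$, when there is one, and use $x+\rho/x=(1+\rho)m$. □

Negative anchors are immediate as well. If $d=b<0$, every interior point has $\mu<0$ and $\nu<1$, so it loses to the value $1/2$ available at infinity.

The third consequence bounds what the interior can be worth. Define the *interior premium* as the best value over all locations minus the best value over exterior points and anchors.

**Proposition 1 (The premium is at most one eighth).** *For all real $b,d$ and all $0<\rho<1$, the interior premium is at most*

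$$
\frac{\rho(1-\rho)}{(1+\rho)^2}\le\frac18 .
$$

*The first bound is attained at $b=d=m_0$, and it equals $1/8$ at $\rho=1/3$.*

*Proof.* Raise both observations to $B=\max(b,d)$. No interior value falls, since $\alpha,\beta>0$ inside. The best non-interior value is unchanged. Indeed, after the change it is attained on the closed ray beyond the originally better anchor, infinity included, and on that ray the other observation has weight zero. We may therefore assume $d=b$.

For $b<0$ the premium is zero. For $0\le b\le1$, identity (4) holds and bounds the premium by

$$
\tfrac12(C-1)(1-m_0^2)=\frac{\rho(1-\rho)}{(1+\rho)^2},
$$

with equality at $b=m_0$. For $b>1$, the margin (3) is smaller than it is at $b=1$. Lastly, $(1+\rho)^2-8\rho(1-\rho)=(1-3\rho)^2$. □

## 7 Strong incumbents

Cotton's remaining theorem concerns the choice of the trial and is separate from the phase diagram. We include a proof for completeness.

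Let $X$ now be any centered, unit-variance Gaussian field, with an observed incumbent $X_o=b$. Suppose its correlations $R$ are nonnegative and satisfy $R(s,u)\ge R(s,t)R(t,u)$ whenever one of $s,t,u$ is $o$. Let $J_X(b,t)$ be the expected payoff of a trial at $t$ followed by optimal final placement. Let $J_{\rm OU}(b,\rho)$ be the same quantity on the OU line for a trial at correlation $\rho$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 2 (High-incumbent universality; Cotton 2026, Theorem 4).** *Let $X$ be as above, $b\ge1$, $\rho=R(o,t)$ and $D\sim N(b\rho,1-\rho^2)$. There is an absolute constant $K$ such that*

$$
\mathbb E\,e^{\max(b,D)}\le J_X(b,t)\le J_{\rm OU}(b,\rho)\le \mathbb E\,e^{\max(b,D)}+Ke^b/b^3. \tag{5}
$$

*Suppose also that every correlation in some interval $(\rho_0,1)$ is attainable from $o$. Then, as $b\to\infty$,*

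$$
\log\sup_tJ_X(b,t)=b+\frac{A_\infty}{b}+O(b^{-2}),
$$

*and the correlation $\rho^*(b)$ of any maximizing trial satisfies $1-\rho^*(b)\sim 2a_\infty^2/b^2$. Here $a_\infty$ is the unique positive root of $\phi(a)=2a\Phi(-a)$, and $A_\infty=2a_\infty^2\Phi(-a_\infty)$.*

Appendix A follows Cotton's plan, which is to squeeze the value and then rescale. Our change is to use the variable $a=b/\sqrt C$. In it one estimate holds for all trials at once, and this replaces his separate treatment of compact sets and tails. The equation for $a_\infty=0.612003\ldots$ is the one behind the 27 percent rule of Kelley (1939).

## 8 Discussion

Two questions can be asked about the interior: whether to go there, and where to stand. Their answers change form at different values of $b$. The first is organized by $m_0$, where the best exterior mean becomes available inside. The second is organized by $Cm_0$, where the optimum leaves the midpoint. Only the first question bears on Theorem 1, and answering it directly is what shortens the proof.

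The two edges of the interval have different causes. At the lower edge, the midpoint's bonus exactly pays for the distance between $m_0$ and $b$. At the upper edge, the variance gained by a small step inward from an anchor pays, to first order, for the mean lost. The premium peaks between the edges, at $b=m_0$, where the searcher collects the largest bonus and pays nothing for it.

## A Proof of Theorem 2

A trial with $\rho=1$ reveals nothing, and the first three terms of (5) then all equal $e^b$. So assume $\rho<1$ and put $\varepsilon=1-\rho$. On the OU line, $\rho=0$ means two independent anchors, each with its own ray.

**The squeeze.** Fix the revealed value $d$ and let $B=\max(b,d)\ge1$. Formula (1) holds in any unit-variance Gaussian field. The hypothesis on $R$ gives $\alpha\ge0$, $\beta\ge0$ and $xy\le\rho$. Name the anchors so that $\alpha$ is the weight on $B$. With $x=\alpha+\rho\beta$, $y=\beta+\rho\alpha$ and $m=\alpha+\beta$, the value of a location is

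$$
L=Bm+\tfrac12(1-m^2)+\beta\bigl(\varepsilon\alpha-|d-b|\bigr),\qquad \frac{\partial L}{\partial\alpha}=B-x. \tag{6}
$$

Staying at the better anchor gives the first inequality of (5).

For the second, suppose $xy<\rho$, and raise $\alpha$ with $\beta$ fixed until $xy=\rho$. At that point $y\ge\rho x$ and $x\ge\rho y$ force $x,y\le1$. Since $x$ increased along the way, we had $x\le1\le B$ throughout, so $L$ did not fall. Every pair in $[0,1]^2$ with $xy=\rho$ is available on the OU line. Hence $J_X\le J_{\rm OU}$.

On the OU line $m\in[0,1]$, so $Bm+\frac12(1-m^2)\le B$. Then (6) gives $L\le B+(\varepsilon-|d-b|)_+$. The optimal value is thus $B$ unless $|d-b|<\varepsilon$. On that event both it and $B$ lie in $[b,b+\varepsilon]$. Since $e^\varepsilon-1\le2\varepsilon$,

$$
J_{\rm OU}-\mathbb E\,e^{\max(b,D)}\le2\varepsilon\,e^b\,\Pr\{|D-b|<\varepsilon\}.
$$

Now set $a=b/\sqrt C\in(0,b]$ and $\sigma=\sqrt{1-\rho^2}$. With $Z$ standard normal,

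$$
D-b=\sigma(Z-a),\qquad \sigma=(1+\rho)\frac ab,\qquad \varepsilon=(1+\rho)\frac{a^2}{b^2}. \tag{7}
$$

The event $|D-b|<\varepsilon$ is $|Z-a|<a/b$, and its probability is at most $2(a/b)\,\phi((a-1)_+)$. This proves the last inequality of (5), with $K=8\sup_{a>0}a^3\phi((a-1)_+)<\infty$.

**One uniform expansion.** Put $Y=(Z-a)_+$, so that $\mathbb E\,e^{\max(b,D)}=e^b\,\mathbb E\,e^{\sigma Y}$. By Taylor's theorem, (7) and $\sigma\le1$,

$$
0\le e^{\sigma Y}-1-\sigma Y\le\frac{2a^2}{b^2}\,Y^2e^{Y},\qquad 0\le\frac{2a}{b}-\sigma=\frac{\varepsilon a}{b}\le\frac{2a^3}{b^3}.
$$

Because $\phi(a+u)\le e^{-a^2/2}\phi(u)$ for $a,u\ge0$, both $a^2\,\mathbb E[Y^2e^Y]$ and $a^3\,\mathbb E\,Y$ are bounded in $a$. Together with (5), this gives

$$
e^{-b}J_X(b,t)=1+\frac{A(a)}{b}+O(b^{-2}),\qquad A(a)=2a\,\mathbb E\,Y=2a\bigl(\phi(a)-a\Phi(-a)\bigr), \tag{8}
$$

uniformly in $t$. The formula also holds at $\rho=1$, with $a=0$.

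We have $A'(a)=2\bigl(\phi(a)-2a\Phi(-a)\bigr)$, and the ratio

$$
\frac{a\Phi(-a)}{\phi(a)}=\int_0^\infty e^{-v-v^2/(2a^2)}\,dv
$$

increases strictly from $0$ to $1$. So $A$ rises strictly up to $a_\infty$ and falls strictly after it, with maximum $A(a_\infty)=A_\infty$.

For large $b$ the value $a=a_\infty$ is attainable, so (8) gives the expansion of $\log\sup_tJ_X$. It also shows that any maximizing trial has $A(a^*)\ge A_\infty-O(1/b)$. Hence $a^*\to a_\infty$. By (7), $\rho^*\to1$ and $b^2(1-\rho^*)=(1+\rho^*)(a^*)^2\to2a_\infty^2$. □

## References

[1] P. Cotton. When the grass is greener: three-shot search on exponentiated Gaussian landscapes. Working paper, version of September 8, 2026.

[2] S. Callander. Searching and learning by trial and error. *American Economic Review*, 101(6):2277–2308, 2011.

[3] C. Urgun and L. Yariv. Contiguous search: exploration and ambition on uncharted terrain. *Journal of Political Economy*, 133, 2025.

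[4] Y. F. Wong. Forward-looking experimentation of correlated alternatives. *Theoretical Economics*, 20:883–909, 2025.

[5] P. I. Frazier, W. B. Powell, and S. Dayanik. The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing*, 21(4):599–613, 2009.

[6] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[7] T. L. Kelley. The selection of upper and lower groups for the validation of test items. *Journal of Educational Psychology*, 30(1):17–24, 1939.
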